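# On the Probability of Learning the Same Decision Tree under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the large sample limit, the gini criterion ranks split rules in the same order with and without label noise. This paper asks how likely a finite noisy sample is to give exactly the tree that its clean version gives. For trees of fixed depth on smooth distributions, we show that this probability is $n^{-\kappa}$ up to logarithmic factors. The exponent $\kappa$ is an explicit sum over the nodes, and comes from planar Brownian motion in a wedge. We also find how much noise can be tolerated exactly. Under a genericity condition, the probability tends to one if and only if the noise rate is $o(1/\log^2 n)$, and we compute its limit throughout the critical range. Entropy, in contrast, typically loses its first split at noise rate $n^{-1/3}\log^2 n$.

## 1. Introduction

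Decision trees are often chosen because their rules can be read, and a learnt threshold may itself be the quantity of scientific interest (Banerjee and McKeague, 2007). When some training labels are wrong, one therefore wants to know whether the rules have changed, as well as whether accuracy has suffered.

Ghosh, Manwani and Sastry (2016) showed that symmetric label noise multiplies the large sample gini gain of every split by one constant. They concluded that, with enough data, the noisy and clean samples give the same tree with high probability. Their finite sample bound compares two splits whose gains differ by a fixed amount. A continuous feature offers about $n$ splits with no such gap, so the bound does not determine this probability. They also gave an example in which entropy is not noise-tolerant, and suggested that it may be non-generic.

Later work has mostly studied other questions. Blanc et al. (2022) prove accuracy guarantees for top-down learning under adversarial noise. Wilton and Ye (2024) design robust impurities. Hara and Yoshida (2023) design a randomized learner whose tree changes little when examples are deleted. For one split, Bühlmann and Yu (2002) and Banerjee and McKeague (2007) showed that the threshold fluctuates at scale $n^{-1/3}$, like the maximizer of a Brownian motion with parabolic drift. That limit does not distinguish the $n^{2/3}$ splits inside this range.

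The closest result we know is in probability theory. Warren (1999), following Tsirelson, showed that two random walks with a fixed correlation less than one attain their minima simultaneously with vanishing probability. This is an instance of noise sensitivity in the sense of Benjamini, Kalai and Schramm (1999). His argument gives neither a rate nor a critical noise level.

In this paper we determine both, for whole trees of fixed depth in any fixed dimension, under symmetric or class conditional noise. At fixed noise rates, the probability of learning the same tree *decreases* as an explicit power of $n$ (Theorem 6). The critical noise rate is $1/\log^2 n$ (Theorem 9). Thus, generically, flipping $n/\log^3 n$ random labels leaves every split of a gini tree unchanged, while flipping $n/\log n$ changes the tree. With entropy, $n^{2/3}\log^2 n$ flips already change the root unless a symmetry condition holds (Theorem 11).

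The underlying observation is that a common maximizer of two correlated Brownian motions is a two-sided cone point of a planar Brownian motion. Counting cone points through wedge exit probabilities is classical (Evans, 1985). The work here lies in carrying that count down to individual training points, at all nodes together, and into the regime where the wedge opens to a half-plane.

## 2. Label Noise and Exact Robustness of Decision Trees

### 2.1 Label Noise

Let $(X,Y)$ take values in $[0,1]^d\times\{0,1\}$, where $X$ has a density bounded above and away from zero. The noisy label $\tilde Y$ differs from $Y$ with probability $\eta_+$ if $Y=1$ and $\eta_-$ if $Y=0$, independently of $X$. We write $\eta=(\eta_+,\eta_-)$ and assume
$$|\eta|=\eta_++\eta_-\le\eta_0$$
for a fixed $\eta_0<1$. The noise is *symmetric* if $\eta_+=\eta_-$.

The sample $S$ consists of $n$ independent copies of $(X,Y,\tilde Y)$. The *clean tree* is learnt from the labels $Y$ and the *noisy tree* from the labels $\tilde Y$.

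### 2.2 Criterion for Learning a Split Rule

Fix a finite binary tree shape, such as the complete tree of a given depth, and let $V$ be its set of non-leaf nodes. Each node $v$ has a box, its *cell*. A split $(i,t)$ sends the points of the cell with $x_i\le t$ to the child $v_l$ and the others to $v_r$. If the children receive $n_l$ and $n_r$ points, the *score* of the split is
$$\hat\Gamma(t)=\frac{(\sum_{v_l}Y)^2}{n_l}+\frac{(\sum_{v_r}Y)^2}{n_r}
=\max_{a,b}\Big\{\sum_{v_l}(2aY-a^2)+\sum_{v_r}(2bY-b^2)\Big\},\tag{1}$$
with $0/0=0$. At a given node, the gini gain and the twoing criterion (Breiman et al., 1984) are increasing affine functions of the score. The learner maximizes the score at each node, top down, and breaks ties in any way.

The maximum in (1) is attained at the mean labels $a_t,b_t$ of the children. Using these means at another threshold $t'$ gives
$$\hat\Gamma(t')-\hat\Gamma(t)\ \ge\ 2(a_t-b_t)\sum\nolimits_t^{t'}\Big(Y-\frac{a_t+b_t}2\Big).\tag{2}$$
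Here $\sum_t^{t'}$ is the sum over the points of the cell between the two thresholds, with a minus sign if $t'<t$.

An invertible affine change of the labels does not alter the ranking of splits. So we may learn the noisy tree from the unbiased labels (cf. Natarajan et al., 2013)
$$Y'=\frac{\tilde Y-\eta_-}{1-|\eta|}=Y+\xi,\qquad E[\xi\mid X,Y]=0.\tag{3}$$
Inequality (2) holds for these labels too. The population score $\Gamma$ is obtained by replacing the sums and counts in (1) by expectations for one example. By (3) it is the same for $Y$ and $Y'$. For symmetric noise, this is the tolerance proved by Ghosh et al. (2016).

### 2.3 Learning the Same Tree

**Definition 1.** The clean and noisy trees are *the same* if, at every $v\in V$, they use the same feature and divide the training points in the same way. The probability of this event is $P_n(\eta)$.

The *population tree* is grown using $\Gamma$. We impose on it a version of the usual conditions for cube-root asymptotics.

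**Assumption 2.** At every $v\in V$ the population gain has a unique maximizer $(i_v,t_v^*)$, and its maximum is positive. With the features held fixed, the four masses $\Pr[X\in\text{child},\,Y=y]$ are $C^3$ functions of the thresholds of $v$ and its ancestors near $t^*$. The second derivative of the gain in $t_v$ is negative at $t^*$.

Let $p_l\ne p_r$ be the population fractions of class 1 in the children of $v$, and put
$$\mu_v=(p_l+p_r)/2\in(0,1).$$
Let $f_v>0$ be the derivative of $\Pr[X\in v_l]$ in $t_v$ at $t^*$. By (1), the condition $\partial\Gamma/\partial t_v=0$ says that the corresponding derivative of $\Pr[X\in v_l,Y=1]$ is $f_v\mu_v$. Thus $\mu_v$ is also the fraction of class 1 on the splitting hyperplane. Define
$$\tau_v^2=\frac{\mu_v\eta_+(1-\eta_+)+(1-\mu_v)\eta_-(1-\eta_-)}{(1-|\eta|)^2\,\mu_v(1-\mu_v)},\qquad
\varphi_v=\arctan\tau_v,\qquad
\kappa(\eta)=\frac23\sum_{v\in V}\frac{\varphi_v}{\pi-\varphi_v}.\tag{4}$$
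The number $\tau_v^2$ is the ratio of the variances of $\xi$ and $Y$ on that hyperplane.

## 3. Theoretical Results

Assumption 2 is in force throughout. We write
$$h=n^{-1/3},\qquad \ell=\log n,\qquad\delta=h\ell^2,$$
and take $n$ large. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/n$. Constants $c,C$ may depend on the distribution, the tree shape and $\eta_0$. They depend on $\eta$ only in Section 3.2. The lemmas are proved in the Appendix.

### 3.1 The Split Criterion Near Its Maximum

Let $g$ be a bounded function of one example, possibly using auxiliary randomness. Then w.o.p., for all boxes $R$,
$$\sum g\,1_{X\in R}-nE[g\,1_{X\in R}]=O\Big(\ell\sqrt{n\Pr[X\in R,\ g\neq0]}+\ell^2\Big).\tag{5}$$
This follows from Bernstein's inequality and a union bound over boxes with corners on the grid of mesh $1/n$, since each grid strip holds $O(\ell^2)$ points w.o.p. In particular, whenever all thresholds are within $x\in[h,\delta]$ of $t^*$, both sets of labels satisfy
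$$a_t=p_l+O(x),\qquad b_t=p_r+O(x).\tag{6}$$

**Lemma 3.** W.o.p., the following holds for all $v$ and all $x\in[h\ell,\delta]$. If the ancestors of $v$ use their population features, with thresholds within $x$ of $t^*$, then every optimal split at $v$, clean or noisy, uses feature $i_v$ and a threshold within $Cx$ of $t_v^*$. Consequently all thresholds of both trees are within $O(h\ell)$ of $t^*$.

We therefore write thresholds as $t_v=t_v^*+hu_v$. Put
$$k_v=\frac{\operatorname{sgn}(p_l-p_r)}{\sqrt{f_v\mu_v(1-\mu_v)}},\qquad
\hat Z_v(u)=\frac{hk_v}{2(p_l-p_r)}\,\hat\Gamma(t_v^*+hu),$$
and define $\hat Z'_v$ likewise from $Y'$. These positive multiples of the scores also depend on the ancestors' thresholds.

**Lemma 4.** There are constants $c_v>0$ and linear forms $\lambda_v$ in the rescaled thresholds of the ancestors, none depending on $n$ or $\eta$, with the following properties. Both estimates hold w.o.p., simultaneously for all rescaled thresholds in $[-\ell^2,\ell^2]$.

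(a) If $t,t'$ correspond to $u,u'$ and $\Sigma=\sum_t^{t'}(Y-\mu_v)$, then
$$\hat Z_v(u')-\hat Z_v(u)=hk_v(\Sigma-E\Sigma)-c_v(u'-\lambda_v)^2+c_v(u-\lambda_v)^2+O\big(n^{-1/6}\ell|u'-u|+h\ell^6\big).$$
The same holds for $\hat Z'_v$ with $Y'$ in place of $Y$.

(b) The sample can be coupled with independent standard two-sided Brownian motions $B_v,B'_v$, $v\in V$, so that the processes
$$Z_v(u)=B_v(u)-c_v(u-\lambda_v)^2,\qquad Z'_v(u)=Z_v(u)+\tau_vB'_v(u)$$
satisfy
$$\big|\hat Z_v(u+s)-\hat Z_v(u)-Z_v(u+s)+Z_v(u)\big|\le |s|/\ell+h\ell^7,\tag{7}$$
and likewise for $\hat Z'_v$ and $Z'_v$.

Consecutive training points are about $h^2$ apart in the variable $u$. So (7) is informative down to polylogarithmically many points, and smaller distances need separate arguments.

### 3.2 Probability of Learning the Same Tree: Fixed Noise Rates

**Lemma 5.** Let $B,B'$ be independent standard Brownian motions, and fix $\tau,A,c>0$. Put $\alpha=\pi/(\pi-\arctan\tau)$ and $B^\vee=\max\{B,B+\tau B'\}$. There is a constant $C$ such that, for small $x>0$,
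$$\Pr[B^\vee(s)\le x\ \ \forall s\in[0,1]]\le Cx^\alpha,\qquad
\Pr[B^\vee(s)\le x-As+cs^2\ \ \forall s\ge0]\ge x^\alpha/C.$$

**Theorem 6.** For fixed noise rates with $0<|\eta|<1$, there is a constant $C$ such that, for all large $n$,
$$(\log n)^{-C}\,n^{-\kappa(\eta)}\ \le\ P_n(\eta)\ \le\ (\log n)^{C}\,n^{-\kappa(\eta)}.$$

**Proof.** Let $\alpha_v=\pi/(\pi-\varphi_v)$, so that $n^{-\kappa}=\prod_vh^{2\alpha_v-2}$.

• **Upper bound.** Suppose the trees are the same and the conclusions of Lemmas 3 and 4 hold. At each $v$, the clean threshold $\hat u=O(\ell)$ maximizes both $\hat Z_v$ and $\hat Z'_v$. Round it to a point $u\in h^2\mathbb Z$. W.o.p., our Brownian motions oscillate by at most $h\ell$ on every interval of length $h^2$ in $[-\ell^2,\ell^2]$. So (7) gives, for both $W=B_v$ and $W=B_v+\tau_vB'_v$,
$$W(u+s)-W(u)\le 2h\ell^7+C\ell|s|\qquad\text{for all }|s|\le \ell^{-4}.\tag{8}$$

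Fix $u$ and a sign of $s$. We remove the drift $C\ell|s|$ by a Cameron–Martin shift of $B_v$. The density of this shift is bounded when the increment of $B_v$ over the whole interval is $O(1/\ell)$, which holds w.o.p. By scaling and Lemma 5, this half of (8) has probability $O((h\ell^9)^{\alpha_v})$.

The two halves are independent, and there are $O(\ell^2h^{-2})$ grid points in $[-\ell^2,\ell^2]$. Hence (8) holds at some grid point with probability at most $\ell^Ch^{2\alpha_v-2}$. This event depends only on $(B_v,B'_v)$, so the bounds multiply over $v$.

• **Lower bound.** We prescribe all the thresholds, and bound from below the probability that both trees select them. Let
$$L=\ell^{16},\qquad\omega=h^2L,$$
and fix $\mathbf u\in(4\omega\mathbb Z\cap[0,1])^V$. This determines thresholds $t_v$ and cells. The two *windows* of $v$ are the parts of its cell with $0<\pm(x_{i_v}-t_v)\le L/n$. Each has length $\omega$ in the variable $u$. Let $I$ be the union of all windows.

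*Step 1: outside the windows.* Let $\mathcal B$ be the event that, for every $v$, both signs and both $Z\in\{Z_v,Z'_v\}$,
$$Z(u_v\pm(\omega+s))-Z(u_v\pm\omega)\le\sqrt\omega-s\qquad\text{for all }s\ge0.$$
Since $u_v-\lambda_v=O(1)$, Lemma 5 and independence give $\Pr[\mathcal B]\ge c\prod_v\omega^{\alpha_v}$.

Form a new sample $S^\circ$ by replacing each example with $X\in I$ by an independent draw from the law of $(X,Y,\tilde Y)$ given $X\in I$. Then $S^\circ$ has the same law as $S$, so (5), (6), Lemma 3 and Lemma 4(a) apply to it.

The windows of other nodes meet the part of the cell of $v$ with $|x_{i_v}-t_v^*|\le\delta$ in a set of probability $O(\delta L/n)$. Indeed, only an ancestor or descendant using a different feature can contribute. By (5), this set holds $O(\ell^2)$ points of either sample w.o.p. So, between two thresholds beyond the same window of $v$, the sums $\Sigma$ for $S$ and $S^\circ$ differ by $O(\ell^2)$.

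Now apply Lemma 4(a) to both samples and (7) to $S$, and recall that $\sqrt\omega=h\ell^8$. On $\mathcal B$, apart from an event of negligible probability, both rescaled scores of $S^\circ$ satisfy
$$\hat Z(u_v\pm(\omega+s))\le\hat Z(u_v\pm\omega)+2\sqrt\omega\tag{9}$$
for all $s\ge0$ that keep the argument in $[-\ell^2,\ell^2]$.

*Step 2: inside the windows.* List the new points of a window of $v$ by distance from $t_v$. With $\pm$ the sign of the window, set
$$\zeta_j=\pm\operatorname{sgn}(p_l-p_r)(\mu_v-Y_j),$$
and define $\zeta'_j$ likewise from $Y'_j$. Let $K$ be a large constant. Let $\mathcal F$ be the event that, in every window:

- there are between $cL$ and $CL$ points;
- all nonempty partial sums of $\zeta$ and of $\zeta'$ are at least $\min(\mu_v,1-\mu_v)$;
- both total sums are at least $K\sqrt L$.

We claim that $\mathcal F$ has conditional probability at least $cL^{-4|V|}$, given $S$ and the Brownian motions, whenever the number of points in $I$ is within a factor two of its mean. That condition holds w.o.p.

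With probability at least $1/2$, the window counts are as required and no new point lies in two windows. Given the window of each point and its coordinate $x_{i_v}$, the labels are independent with $\Pr[Y=1]=\mu_v+O(h)$. At a total variation cost $O(Lh)=o(L^{-4|V|})$, we may take this probability to be exactly $\mu_v$. The steps are then i.i.d. and centered within each window.

With probability bounded below, the first point has $\zeta_1>0$ and an unflipped label. Then $\zeta'_1\ge\zeta_1\ge\min(\mu_v,1-\mu_v)$. By the central limit theorem, the other steps $\zeta_j$ sum to at least $K\sqrt L$ with probability bounded below. A sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative. So these steps have both properties with probability at least $c/L$, and the same is true of $\zeta'$.

Write $\tilde Y_j=1\{U_j\le\eta_-+(1-|\eta|)Y_j\}$ with independent uniform $U_j$. The two events are monotone, in the same direction, in the independent variables $Y_j$ and $-U_j$. By the inequality of Harris (1960), they occur together with probability at least $c/L^2$. Multiplying over the $2|V|$ windows proves the claim.

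*Step 3: the prescribed splits are selected.* On $\mathcal F$, apply (2) from a threshold in a window to $t_v$. By (6), replacing $(a_t+b_t)/2$ by $\mu_v$ changes the sum by $O(L\delta)=o(1)$. So, for both sets of labels, $t_v$ strictly beats every different division of the points made inside the windows.

For $K$ large, $t_v$ beats the outer ends of the windows by at least $3h\sqrt L=3\sqrt\omega$ in rescaled score. By (9), Lemma 3 and induction from the root, both trees learnt from $S^\circ$ make the splits $\mathbf u$.

Let $\mathcal H_{\mathbf u}$ be the event that both trees divide the points as $\mathbf u$ does, using the features $i_v$, and that all windows of $\mathbf u$ are nonempty. Since $S^\circ$ has the law of $S$, we have shown that
$$\Pr[\mathcal H_{\mathbf u}]\ge cL^{-4|V|}\prod_v\omega^{\alpha_v}.$$
These events are disjoint: at a topmost node where two vectors differ, a nonempty window lies between their thresholds. Summing over at least $(4\omega)^{-|V|}$ vectors gives
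$$P_n(\eta)\ge cL^{-4|V|}\prod_v\omega^{\alpha_v-1}\ge\ell^{-C}n^{-\kappa}.\qquad\blacksquare$$

### 3.3 The Critical Noise Rate

For small noise, $\kappa$ is of order $\sqrt{|\eta|}$. This suggests a transition at $|\eta|\asymp1/\log^2n$, but the logarithmic factors in Theorem 6 are too large to show it. We need a sharper Brownian estimate, and a way to exclude near misses.

**Lemma 7.** Let $U$ be the almost surely unique maximizer of $Z(u)=B(u)-cu^2$, and put $\Lambda(s)=Z(U)-Z(U+s)$. Let $W$ be an independent two-sided Brownian motion.

(a) Almost surely $\inf_{s\ne0}\Lambda(s)/\psi(s)>0$, where $\psi(s)=\sqrt{|s|}/\log^2(e/|s|)$ for $|s|\le1$ and $\psi(s)=|s|$ otherwise.

(b) Suppose $r_n\to0$, $\tau_n\ge0$ and $\tau_n\log(1/r_n)\to\beta\in[0,\infty]$. Then, for $b=1$ and for $b=\infty$,
$$\Pr[\tau_nW(s)<\Lambda(s)\text{ whenever }r_n\le|s|\le b]\to e^{-\beta/\pi}.$$

**Lemma 8.** Suppose $\mu_v$ is irrational and $|\eta|=O(\ell^{-2})$. Consider the cell of $v$ in the clean tree. With probability tending to one, no split that is optimal there for the noisy labels is separated from the clean split by between $1$ and $\ell^{21}$ training points.

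**Theorem 9.** If every $\mu_v$ is irrational, then
$$\sup_{|\eta|\le\eta_0}\big|P_n(\eta)-n^{-\kappa(\eta)}\big|\to0.$$
In particular, $P_n(\eta)\to1$ if and only if $|\eta|\log^2n\to0$, and $P_n(\eta)\to0$ if and only if $|\eta|\log^2n\to\infty$. For symmetric noise with $\eta_+=\eta_-=\gamma/\log^2n$,
$$P_n(\eta)\to\exp\Big(-\frac{2\sqrt\gamma}{3\pi}\sum_{v\in V}\frac1{\sqrt{\mu_v(1-\mu_v)}}\Big).$$
The bound $P_n(\eta)\le n^{-\kappa(\eta)}+o(1)$ holds without the irrationality condition.

**Proof.** Take any sequence of noise rates, and pass to a subsequence along which $\tau_v\ell\to\beta_v\in[0,\infty]$ for every $v$. Since $\tau_v^2\asymp|\eta|$, the $\beta_v$ are all finite or all infinite. In either case
$$n^{-\kappa}\to\Pi=\exp\Big(-\frac2{3\pi}\sum_v\beta_v\Big).$$
It suffices to prove that $P_n\to\Pi$.

*Step 1: locating the clean tree.* Going down from the root, let $U_v$ maximize $Z_v$, with $\lambda_v$ evaluated at the maximizers of the ancestors. Put
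$$\Lambda_v(s)=Z_v(U_v)-Z_v(U_v+s),\qquad W_v(s)=B'_v(U_v+s)-B'_v(U_v).$$
Given the motions at previously treated nodes, $B_v(\lambda_v+\cdot)-B_v(\lambda_v)$ is a two-sided Brownian motion. So the pairs $(\Lambda_v,W_v)$ are independent, and each is distributed as in Lemma 7. The law of $U_v$ does not depend on $n$.

Let $r=h^2\ell^{20}$, so that $\psi(r)\ge h\ell^8$. Moving the ancestors' thresholds by at most $r$ adds $O(r|s|)$ to the error in (7). The total error is $o(\psi(s))$, uniformly over $|s|\ge r$. Hence, by Lemma 7(a),
$$\begin{aligned}
\hat Z_v(U_v)-\hat Z_v(U_v+s)&=(1+o_P(1))\Lambda_v(s),\\
\hat Z'_v(U_v)-\hat Z'_v(U_v+s)&=(1+o_P(1))\Lambda_v(s)-\tau_vW_v(s).
\end{aligned}\tag{10}$$
This is uniform over $|s|\ge r$ with $|U_v+s|\le\ell^2$, and over ancestors' thresholds within $r$ of their maximizers. By the first line, Lemma 3 and induction, every clean threshold is within $r$ of its $U_v$ with probability tending to one.

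*Step 2: upper bound.* Fix $\epsilon\in(0,1)$. If the trees are the same, the maximum of $\hat Z'_v$ is attained within $r$ of $U_v$. By (7) and the Brownian modulus of continuity, this maximum exceeds $\hat Z'_v(U_v)$ by $O(\ell\sqrt r)$. That is $o(\psi(s))$ for $|s|\ge r\ell^8$. So, apart from an event of vanishing probability, (10) forces
$$\tau_vW_v(s)<(1+\epsilon)\Lambda_v(s)\qquad\text{for all }v\text{ and all }r\ell^8\le|s|\le1.$$
Both $\log(1/r)$ and $\log(1/(r\ell^8))$ are asymptotic to $2\ell/3$. Lemma 7(b) therefore gives $\limsup P_n\le\Pi^{1/(1+\epsilon)}$.

*Step 3: lower bound.* We may assume that the $\beta_v$ are finite, so that $|\eta|=O(\ell^{-2})$. By Lemma 7(b), with probability tending to $\Pi^{1/(1-\epsilon)}$,
$$\tau_vW_v(s)<(1-\epsilon)\Lambda_v(s)\qquad\text{for all }v\text{ and all }|s|\ge r.$$
On this event, apart from an event of vanishing probability, (10), Lemma 3 and induction place every noisy threshold within $r$ of its $U_v$ as well. By (5), only $O(\ell^{20})$ points then lie between the clean and noisy thresholds at any node. Applying Lemma 8 from the root downwards shows that the trees are the same. Thus $\liminf P_n\ge\Pi^{1/(1-\epsilon)}$. Finally let $\epsilon\to0$. ∎

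**Remark 10 (Leaf labels and accuracy).** Suppose the noise is symmetric and no population leaf has class fraction exactly $1/2$. By Lemma 3 and (5), majority voting labels corresponding leaves of the two trees alike w.o.p. Both theorems then hold for labelled trees. The two classifiers also agree, w.o.p., outside a set of probability $O(n^{-1/3}\log n)$. Our results thus concern the identity of the tree, and are consistent with robustness of its accuracy.

### 3.4 Impurity Based on Entropy

The tolerance of nearly linearly many flips depends on the population optimum staying fixed under noise. For entropy the optimum typically moves.

**Theorem 11.** Suppose the entropy gain satisfies Assumption 2 at the root, with $p_l,p_r\in(0,1)$ and $p_l+p_r\ne1$. Let the noise be symmetric with rate $\rho$.

(a) For every $\rho\in(0,1/2)$, the clean population split does not maximize the noisy population gain.

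(b) If $n^{-1/3}\log^2n\le\rho\le\eta_0/2$, then w.o.p. the clean and noisy entropy trees have different root splits.

**Proof.** Let $G$ be the entropy. As a function of the clean class fraction, the noisy impurity is $G_\rho(p)=G(\rho+(1-2\rho)p)$. It satisfies
$$-G_\rho''(p)=\frac1{p(1-p)+\sigma},\qquad\sigma=\frac{\rho(1-\rho)}{(1-2\rho)^2}.$$
Let $f$ be the density of the splitting feature at $t^*$, and let $p_0$ be the fraction of class 1 there. Let $T_l,T_r$ be the tangents of $G_\rho$ at $p_l,p_r$. The derivative of the noisy gain at $t^*$ is
$$f\,\big(T_r(p_0)-T_l(p_0)\big)=f\int_{p_l}^{p_r}\frac{p-p_0}{p(1-p)+\sigma}\,dp.\tag{11}$$

Let $\nu$ be the probability measure between $p_l$ and $p_r$ with density proportional to $1/(p(1-p))$. Since (11) vanishes at $\sigma=0$, we have $p_0=E_\nu p$. Hence (11) is a fixed nonzero multiple of
$$\sigma\operatorname{Cov}_\nu\Big(p,\ \frac1{p(1-p)+\sigma}\Big).$$

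By symmetry assume $p_l+p_r>1$. Given $|p-\frac12|=x$, the conditional mean of $p-\frac12$ is $0$ if both points $\frac12\pm x$ lie in the support of $\nu$, and is $x$ otherwise. This is a nondecreasing, nonconstant function of $x$. The second argument of the covariance is strictly increasing in $x$. So the covariance is positive, which proves (a).

By continuity, (11) has magnitude at least $c\rho$ for $\rho\le\eta_0/2$. The proof of Lemma 3 applies to the clean entropy gain, so w.o.p. the clean threshold is within $O(h\ell)$ of $t^*$. When $\rho\ge h\ell^2$, the noisy population gain has slope of magnitude at least $c\rho/2$ throughout that range.

Moving the clean threshold uphill by $h$ therefore raises this gain by at least $ch^2\ell^2/2$. By estimate (12) of the Appendix, the sampling error in this increment is $O(h^2\ell)$. So the clean split is not optimal for the noisy sample, which proves (b). ∎

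## 4. Numerical Illustration

Let $X$ be uniform on $[0,1]$ with $\Pr[Y=1\mid X=x]=x$. Every cell of the population tree is split at its midpoint, Assumption 2 holds, and $\mu_v$ is that midpoint. Under symmetric noise of rate $\rho$, the root has $\varphi=\arccos(1-2\rho)$. For example, at $\rho=1/4$ the root split survives with probability $n^{-1/3}$, up to logarithmic factors. The table evaluates (4); it does not report simulations.

| Exponent $\kappa$ | $\rho=10\%$ | $\rho=20\%$ | $\rho=30\%$ | $\rho=40\%$ |
|---|---|---|---|---|
| Depth 1 | 0.17 | 0.28 | 0.39 | 0.52 |
| Depth 2 | 0.56 | 0.90 | 1.22 | 1.58 |

As $\rho\to1/2$, each node contributes $2/3$. This is the exponent for two independent choices among $n^{2/3}$ splits to coincide.

Taking $\Pr[Y=1\mid X=x]=x/\sqrt2$ instead makes every $\mu_v$ irrational, so Theorem 9 applies at every depth. The clean labels may also be deterministic. If $X$ is uniform on the unit square and $Y=1\{x_2\le\frac14+\frac12x_1\}$, the root splits at $x_2=\frac12$ with $\mu_v=\frac12$, and the first row of the table applies.

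## 5. Conclusion

On smooth distributions with continuous features, noise tolerance of the gini criterion does not make the learnt tree identical to the clean one. The probability of that event decays with the exponent (4). Noise tolerance does give exact recovery, generically, at noise rates $o(1/\log^2n)$, whereas entropy typically fails at polynomially small rates.

Three cases are not settled here. When some $\mu_v$ is rational, nearby splits can tie to first order, and only the upper bound of Theorem 9 is proved. Assumption 2 excludes a jump of the class probability at the optimal threshold, as happens with axis-parallel class boundaries. We also do not treat trees whose depth grows with $n$.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 3.** We have $\Gamma=\Phi(\mathbf m)$ and $\hat\Gamma/n=\Phi(\mathbf m+\mathbf e)$, where $\mathbf m$ lists the masses and label masses of the children and $\mathbf e$ is the sampling error. The function $\Phi$ is continuous, and $\mathbf e=O(\ell/\sqrt n)$ uniformly by (5). By uniqueness and compactness, an optimal split uses feature $i_v$ and a threshold $t_v^*+o(1)$.

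Near the population optimum $\Phi$ is smooth. There $\Phi(\mathbf m+\mathbf e)-\Phi(\mathbf m)$ has gradient $O(1)$ in $\mathbf e$ and $O(|\mathbf e|)$ in $\mathbf m$. So (5) gives
$$\frac{\hat\Gamma(t')-\hat\Gamma(t)}n=\Gamma(t')-\Gamma(t)+O\Big(\ell\sqrt{|t'-t|/n}+\ell^2/n\Big).\tag{12}$$
The same derivation applies to the clean and noisy entropy gains in Theorem 11.

Let $y=|t-t_v^*|$. Assumption 2 gives $\Gamma(t)-\Gamma(t_v^*)\le-cy^2+Cxy$. For $y\ge h\ell$, the error in (12) is $o(y^2)$. So $t$ is worse than $t^*_v$ once $y$ exceeds a large multiple of $x$. ∎

**Proof of Lemma 4.** (a) The argument is the same for both sets of labels. Completing squares in (1),
$$\hat\Gamma=\sum_{v_l}(2p_lY-p_l^2)+\sum_{v_r}(2p_rY-p_r^2)+\frac{(\sum_{v_l}(Y-p_l))^2}{n_l}+\frac{(\sum_{v_r}(Y-p_r))^2}{n_r}.$$
There is a matching decomposition of $n\Gamma$. From $t$ to $t'$, the first two terms change by $2(p_l-p_r)\Sigma$.

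Write $\sum_{v_l}(Y-p_l)=nD+e$ and $n_l=nP+e'$, where $nD$ and $nP$ are the means. Then $D=O(\delta)$ and $P=P^*+O(\delta)$, where $P^*>0$ is the value at $t^*$. Also $e,e'=O(\ell\sqrt n)$. Hence
$$\frac{(nD+e)^2}{nP+e'}=\frac{nD^2}P+\frac{2De}{P^*}+O(\ell^2).$$
The first term on the right belongs to $n\Gamma$. From $t$ to $t'$, $D$ changes by $O(h|u'-u|)$, and $e$ changes by $O(\ell\sqrt{n\delta})$. So $hDe$ changes by $O(n^{-1/6}\ell|u'-u|+h\ell^4)$. The right child is treated in the same way.

Finally, expand $\Gamma$ at $t^*$, where its first derivative in $t_v$ vanishes and its second is negative. Since $nh^3=1$, the rescaled population score is $-c_v(u-\lambda_v)^2$, plus terms not involving $u$, plus $O(hn\delta^3)=O(h\ell^6)$.

(b) Move the ancestors' thresholds of the population cell of $v$ inwards by $\delta$. Let $A_v$ be the part of the resulting box with $|x_{i_v}-t_v^*|\le\delta$. The sets $A_v$ are disjoint up to null sets, and $A_v$ lies in every cell of $v$ under consideration.

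Along $x_{i_v}$, the two classes have densities $f_v\mu_v+O(\delta)$ and $f_v(1-\mu_v)+O(\delta)$. This is true in $A_v$ and in each such cell. By independent thinning, mark some points of $A_v$ as *regular*, so that regular points of the two classes have the constant densities $f\mu_v$ and $f(1-\mu_v)$, where $f=(1-C\delta)f_v$.

The remaining points of the cell in this range have density $O(\delta)$. By (5), their contribution to $h(\Sigma-E\Sigma)$ over a rescaled length $|s|$ is at most
$$C\big(\ell^2\sqrt{h|s|}+h\ell^2\big)\le |s|/(C'\ell)+O(h\ell^5),$$
for any fixed $C'$.

A regular point has a type $z=(Y,\tilde Y)$, with probability $q_z$ not depending on its position. Give each pair $(v,z)$ its own subinterval of $[0,1]$, of length $2\delta fq_z$, and map the corresponding points into it affinely using $x_{i_v}$. Place all other points uniformly in the rest of $[0,1]$. This produces $n$ independent uniform variables.

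Let $N(s)$ count those in $[0,s]$. By Komlós, Major and Tusnády (1975), there is a Brownian motion $W$ such that
$$\Pr\Big[\sup_s\big|N(s)-ns-\sqrt n\,(W(s)-sW(1))\big|>C\log n+x\Big]\le Ce^{-cx}.$$
Take $x=\ell^2$. The increments of $W$ on the subintervals rescale to independent standard Brownian motions $W_{v,z}(u)$, which we extend independently beyond $|u|\le\ell^2$.

The terms linear in $s$ cancel, because $\sum_zq_z(Y_z-\mu_v)=\sum_zq_z\xi_z=0$. So $h$ times the sums of $Y-\mu_v$ and of $\xi$ over regular points are, up to $O(h\ell^2)$, the increments of
$$\sqrt f\sum_z\sqrt{q_z}\,(Y_z-\mu_v)W_{v,z}\qquad\text{and}\qquad\sqrt f\sum_z\sqrt{q_z}\,\xi_zW_{v,z}.$$
These two Brownian motions are independent, since $\sum_zq_z(Y_z-\mu_v)\xi_z=0$ by (3). After multiplication by $k_v$, they have the form $\sqrt{f/f_v}\,B_v$ and $\sqrt{f/f_v}\,\tau_vB'_v$. Dropping the factor $\sqrt{f/f_v}$ costs $O(\delta\ell^2)$ w.o.p. Together with (a), this gives (7), uniformly in $\eta$. ∎

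**Proof of Lemma 5.** The condition $B^\vee<x$ says that $(x-B,-B')$ lies in the wedge $\{z_1>0,\ z_1+\tau z_2>0\}$, whose angle is $\pi/\alpha$. We use two known facts about planar Brownian motion started at $(x,0)$ and killed on leaving this wedge. As $x\to0$:

- the probability of surviving to time 1 is asymptotic to a positive constant times $x^\alpha$;
- the density at time 1, divided by $x^\alpha$, converges to a positive function, uniformly on compact subsets of the wedge.

These go back to Spitzer (1958) and Bañuelos and Smits (1997). In this form they follow, by scaling and symmetry of the kernel, from Theorem B and Lemma 6 of Garbit and Raschel (2014).

The first fact gives the upper bound. For the lower bound, apply the second fact and the Cameron–Martin formula to $B(s)+As$. The change of measure is bounded below when the endpoint lies in a fixed compact set. So $B^\vee(s)\le x-As$ on $[0,1]$ with probability at least $x^\alpha/C$.

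It then suffices that the increments after time 1 satisfy $B^\vee(s)+As\le c(1+s)^2$ for all $s\ge0$. This event is independent of the past and has a positive probability not depending on $x$. ∎

**Proof of Lemma 7.** On a bounded interval, the increments of $Z$ have a law equivalent to Wiener measure. Given the time of its maximum on an interval, Brownian motion falls away from that maximum along two independent meanders (Denisov, 1984). The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process $R$ started at zero (Imhof, 1984). Letting the interval grow, we see that $\Lambda$ on $[-1,1]$ has a density with respect to two independent copies of $R$, one on each side.

(a) By the test of Dvoretzky and Erdős (1951), $R(s)/\psi(s)\to\infty$ almost surely as $s\downarrow0$. So the same holds for $\Lambda$. Also $\Lambda$ is continuous, positive away from zero, and asymptotic to $cs^2$ at infinity.

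(b) The event shrinks as $\tau_n$ grows, so the case $\beta=\infty$ follows from the finite case. Assume $\beta<\infty$, so that $\tau_n\to0$. For any $b_0\in(0,1)$, the ratio $W/\Lambda$ is almost surely bounded on $|s|\ge b_0$. So we may replace $b$ by $b_0$.

As $b_0\to0$, the density of $\Lambda$ on $[-b_0,b_0]$ with respect to the Bessel pair tends to 1 in $L^1$. This follows from backward martingale convergence and Blumenthal's zero-one law. It therefore suffices to show, for fixed $b_0$, that
$$q_n=\Pr[\tau_nW(s)<R(s)\text{ for }r_n\le s\le b_0]\to e^{-\beta/(2\pi)}.$$

Write $(W,R)=(-\varrho\cos\theta,\varrho\sin\theta)$ with $\theta\in(0,\pi)$, and let $\alpha=\pi/(\pi-\arctan\tau_n)$. The constraint is $\theta<\pi/\alpha$. Put
$$F=\varrho^{\alpha-1}\,\frac{\sin\alpha\theta}{\sin\theta}\,1\{\theta<\pi/\alpha\}.$$
Inside the wedge, $F$ is the harmonic function $\varrho^\alpha\sin\alpha\theta$ divided by $R$. It is therefore annihilated by the generator $\frac12\Delta+R^{-1}\partial_R$ of $(W,R)$. Also $0\le F\le\alpha\varrho^{\alpha-1}$. So $F$, started at time $r_n$ and stopped on leaving the wedge, is a martingale. Thus
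$$E\,F(r_n)=E\big[F(b_0);\ \theta<\pi/\alpha\text{ on }[r_n,b_0]\big].$$
By scaling, $F(s)$ has the law of $s^{(\alpha-1)/2}F(1)$. By dominated convergence, $F(1)\to1$ in $L^1$ as $\alpha\to1$. Hence
$$q_n=(r_n/b_0)^{(\alpha-1)/2}+o(1).$$
Since $\alpha-1=(1+o(1))\tau_n/\pi$, the claim follows. ∎

**Proof of Lemma 8.** Write $\mu=\mu_v$ and $m=\lceil\ell^{21}\rceil$. Exchanging the class names if necessary, assume $p_l>p_r$. We treat a noisy optimum to the right of the clean one; the other side is symmetric.

*Reduction to the clean labels.* List the points of the cell rightwards from the clean threshold, and put $H_j=\sum_{i\le j}(\mu-Y_i)$. Suppose a noisy optimum lies $j\le m$ points away. Applying (2) at each of the two optima, and using Lemma 3 and (6), gives
$$-o(1)\le H_j\le\sum_{i\le j}\xi_i+o(1).$$
Given the clean sample and tree, the $\xi_i$ are independent and centered, with variance $O(\ell^{-2})$. Apply Kolmogorov's inequality on dyadic ranges of $j$. Except with probability $O(\log\ell/\ell)$, we get $|\sum_{i\le j}\xi_i|\le\sqrt{j/\ell}$ for all $j\le m$.

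Since $H_j\in j\mu+\mathbb Z$ and $\mu$ is irrational, this excludes $1\le j\le J$ for any fixed $J$ and large $n$. It remains to prove that
$$\lim_{J\to\infty}\limsup_{n\to\infty}\Pr\big[H_j\le1+\sqrt{j/\ell}\text{ for some }J<j\le m\big]=0.\tag{13}$$

*A standard survival estimate.* Consider a walk with independent steps bounded by 2, with means in $[0,Ch]$ and variances at least $c$. For $k=O(h^{-2})$,
$$\Pr[\text{the walk from }x\ge0\text{ stays nonnegative for }k\text{ steps}]\le C(1+x)/\sqrt k.\tag{14}$$
To see this, assume $x\le\sqrt k$. Let $T$ be the smaller of $k$ and the exit time from $[0,\sqrt k]$, and let $Q_j$ be the position plus 2. For large $C'$, the process $1-e^{-C'hQ_j}$ is a supermartingale. Since $hQ_T=O(1)$, this gives $EQ_T\le C(1+x)$, which bounds the probability of leaving at the top. Also $Q_j^2-cj$ is a submartingale up to $T$. So $ET\le C\sqrt k\,(1+x)$, which bounds $\Pr[T=k]$.

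*Proof of (13).* Step 1 of the proof of Theorem 9, which does not use this lemma, shows that the rescaled clean thresholds are bounded in probability. So it suffices to prove (13) on the event that they lie in $[-K,K]$, for each fixed $K\ge1$. Constants may now depend on $K$. By (6), $(a_t+b_t)/2=\mu+O(h)$ at the clean threshold.

Move the ancestors' thresholds of the population cell outwards, or inwards, by $Kh$ to obtain an outer and an inner box. The clean cell lies between them. Condition on which points lie in the outer box with $|x_{i_v}-t^*_v|\le2Kh$, and on their coordinates $x_{i_v}$. W.o.p. there are $O(h^{-2})$ of them, and at least $N=\lfloor ch^{-2}\rfloor$ lie beyond distance $Kh$ on each side.

Call a point *inner* if it lies in the inner box, and set
$$\zeta^+=\mu+C_1h-1\{\text{inner},\,Y=1\},\qquad\zeta^-=1-\mu+C_1h-1\{\text{inner},\,Y=0\}.$$
These pairs are conditionally independent across points, and a point fails to be inner with probability $O(h)$. For large $C_1$, both variables meet the conditions of (14).

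For large $C_1$, they also dominate $(a_t+b_t)/2-Y$ and $Y-(a_t+b_t)/2$, respectively, at points of the clean cell, and they are positive at other points. Suppose the clean threshold falls in a given gap between consecutive points. By (2), the walk of $\zeta^+$ to the right and the walk of $\zeta^-$ to the left both stay nonnegative for $N$ steps. For a fixed gap these walks are independent, and the left one survives with probability $O(h)$.

If the event in (13) also occurs, the right walk survives in one of two ways.

- One of its first $m$ points is not inner. By (14) applied after step $m$, this has probability $O(mh\cdot mh)$.
- Its first $m$ points are inner, so its position at time $j\le m$ is $H_j+o(1)$. Then, for some power of two $k\in[J/2,m]$, it is below $2+\sqrt{2k/\ell}$ at a time in $(k,2k]$. Apply (14) up to time $k$, and again from the first such time. For this $k$ the probability is $O\big(k^{-1/2}(1+\sqrt{k/\ell})\,h\big)$.

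Summing over $k$ and over the $O(h^{-2})$ gaps bounds the probability in question by
$$O\big(J^{-1/2}+\ell^{-1/2}\log\ell+m^2h\big).$$
This proves (13). ∎
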